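# On the Query Lower Bound for Constrained Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time algorithms often need a string that satisfies a constraint and that a given language model could have produced. The main theorem of Botta et al. (2025) states that, for binary strings of length $D$, this can take $2^{D-1}$ expected calls to the model, even when the model is one of $2^{D-1}$ known candidates. We give a short proof that runs the algorithm on two candidates with the same random bits. Its only calculation is the mean of a geometric random variable, and it gives the bound for every candidate. It also recovers the stated constant, which the original construction misses by a factor of about two.

## 1 Introduction

Botta et al. (2025) model a language model as an *oracle* that samples one token after any given prefix, and they measure a generation algorithm by its number of oracle calls. Their Theorem 1 is an exponential, information-theoretic lower bound in this model. Its proof hides a prefix in the oracle, draws that prefix uniformly at random, and follows its posterior distribution under a deterministic algorithm. It then estimates the search time and passes to randomized algorithms through the minimax principle of Yao (1977). We know of no other proof of the theorem.

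We keep their hidden prefix and make one change: the oracle reveals it only when a biased coin comes up heads. This has the following consequences.

- **The theorem follows from comparing two runs** (Section 3). All oracles answer alike until the first heads, so a correct algorithm has to wait for it. The proof needs no prior, posterior, search-time calculation or reduction to deterministic algorithms.
- **The conclusion is stronger.** Every member of the family is hard for every algorithm. In the original argument, the hard member may depend on the algorithm.
- **The bound is the full $2^{D-1}$.** The original family can be solved with about $2^{D-2}$ expected calls, so the stated constant requires a change of construction (Section 4).

The proof in Section 3 is complete on its own and uses no cited result. We do not revisit the separate NP-hardness theorem of Botta et al.

## 2 Setup and notation

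We work in the model of Botta et al. (2025). Let $\Sigma=\{0,1\}$. We write $|x|$ for the length of a string and $x\circ y$ for concatenation. The target length is $D$, and $N:=2^{D-1}$.

**Definition 1** (Autoregressive oracle). An *autoregressive oracle* $\mathcal O$ assigns a distribution $p_{\mathcal O}(\cdot\mid x)$ on $\Sigma$ to each $x\in\Sigma^*$. A call on $x$ returns a fresh sample from that distribution. The probability of a string $s$ is $p_{\mathcal O}(s)=\prod_{i=1}^{|s|} p_{\mathcal O}(s_i\mid s_{1:i-1})$.

**Definition 2** (Constrained generation). Given $A\subseteq\Sigma^D$, a *correct output* for the task $(\Sigma,A,\mathcal O)$ is any $s\in A$ with $p_{\mathcal O}(s)>0$, or `FAIL` if there is none.

The algorithm knows $A$ and a family of oracles, but not which member it is calling. It may be randomized, and it may query arbitrary strings adaptively. It *solves* the family if, on each member, it halts with a correct output with probability one. Appendix A treats algorithms that may err.

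**Definition 3** (Oracle complexity). The *oracle complexity* $\mathcal C(\mathcal A,\mathcal O)$ is the expected number of calls that algorithm $\mathcal A$ makes to $\mathcal O$, over the randomness of both.

## 3 Constrained generation is hard when one token is rare

We state the theorem of Botta et al. with the stronger quantifier that our proof provides.

**Theorem 1.** *For every $D\ge2$, there are a set $A\subseteq\{0,1\}^D$ and a family of $2^{D-1}$ oracles such that every (possibly randomized) algorithm $\mathcal A$ solving the family satisfies*
$$\mathcal C(\mathcal A,\mathcal O)\ge 2^{D-1}\qquad\text{for every member }\mathcal O.$$

The idea is that any two members require different outputs, yet give the same replies until a rare event occurs.

*Proof.* Let $A$ consist of the strings of length $D$ that end in $1$, and put $\eta=1/N$. For $t\ge1$, draw bits $B_t\sim\mathrm{Bernoulli}(1/2)$ and $C_t\sim\mathrm{Bernoulli}(\eta)$, independently of each other and of the algorithm's randomness. For each $z\in\Sigma^{D-1}$, the oracle $\mathcal O_z$ answers its $t$-th call, on a string $x$, with
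$$
\begin{cases}
B_t & \text{if } |x|\ne D-1,\\
C_t & \text{if } x=z,\\
0 & \text{otherwise.}
\end{cases}\tag{1}
$$
Each call uses fresh bits, so this is an autoregressive oracle. Its only correct output is $z\circ1$.

Fix $z$ and choose any $z'\ne z$. Run $\mathcal A$ on $\mathcal O_z$ and on $\mathcal O_{z'}$, with the same internal randomness and the same bits $B_t,C_t$. Let $\tau$ be the first $t$ with $C_t=1$. Before call $\tau$, the reply (1) does not depend on $z$. So if the first run halts after fewer than $\tau$ calls, the second halts with the same output, and one of the two is wrong. This has probability zero. Therefore
$$\mathcal C(\mathcal A,\mathcal O_z)\ge\mathbb E[\tau]=1/\eta=2^{D-1}.\qquad\blacksquare$$

**Remark 1.** The family can be solved, so the bound is not vacuous. Cycling through $\Sigma^{D-1}$ until a call returns $1$ finds $z$ within $N/\eta$ expected calls. The condition $D\ge2$ is necessary: for $D=1$ the family has a single, known member, and no calls are needed.

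**Remark 2.** The theorem also holds for the parity constraint used by Botta et al. After each prefix $x\in\Sigma^{D-1}$, relabel the last token by
$$b\longmapsto b\oplus1\oplus x_1\oplus\cdots\oplus x_{D-1}.$$
This turns $A$ into the set of strings of even parity. An algorithm can apply or undo the relabeling itself, so oracle complexities are unchanged. For $\eta=1$, the relabeled oracles are those of Botta et al.

## 4 The full bound needs sampling, but a fair coin is enough

The rare token gives the shortest proof, but the hardness does not depend on exponentially small next-token probabilities. Coupling all $N$ runs, instead of two, gives a bound for every $\eta$.

**Proposition 1.** *Let $D\ge2$ and $\eta\in(0,1]$. Every algorithm $\mathcal A$ solving the family (1) satisfies*
$$\frac1N\sum_{z\in\Sigma^{D-1}}\mathcal C(\mathcal A,\mathcal O_z)\ \ge\ \frac1\eta\left(\frac{N+1}{2}-\frac1N\right).$$

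*Proof.* Run $\mathcal A$ on all $N$ oracles with shared randomness, as above. Almost surely, every run halts with its correct output. Let $\tau_1<\tau_2<\cdots$ be the times $t$ with $C_t=1$, and set $\tau_0=0$. Say that the run on $\mathcal O_z$ is *hit* when it queries $z$ at one of the times $\tau_1,\tau_2,\dots$

The runs not yet hit have identical histories, so they make the same next query. Hence at most one of them is hit at each $\tau_k$, and none at other times. While at least two of them remain, they cannot halt, because their outputs would agree.

Thus, for $1\le k\le N-1$, at least $N-k+1$ runs make all the calls numbered $\tau_{k-1}+1,\dots,\tau_k$. Since $\mathbb E[\tau_k-\tau_{k-1}]=1/\eta$,
$$\sum_z\mathcal C(\mathcal A,\mathcal O_z)\ \ge\ \sum_{k=1}^{N-1}\frac{N-k+1}{\eta}=\frac1\eta\left(\frac{N(N+1)}2-1\right).\qquad\blacksquare$$

For $\eta=1/2$, the bound is $N+1-2/N\ge N$. So even when all next-token probabilities lie in $\{0,\frac12,1\}$, every algorithm needs $2^{D-1}$ expected calls on some member. This is the form of the conclusion in the original proof.

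Both arguments use the fact that a call returns only a sample. The next proposition shows that every proof of the stated constant must use this.

**Proposition 2.**

1. *For $\eta=1$, the family (1), and hence the family of Botta et al., can be solved with $\frac{N+1}2-\frac1N<N$ expected calls on every member.*
2. *If a call returned the whole next-token distribution, every family of $N$ oracles could be solved with at most $N-1$ calls.*

*Proof.* For the first part, query the strings of $\Sigma^{D-1}$ in uniformly random order. Stop when a reply is $1$ or only one string remains. Either event identifies $z$. The position $J$ of $z$ in the order is uniform on $\{1,\dots,N\}$, and the number of calls is $\min(J,N-1)$. Its mean is $\frac{N+1}2-\frac1N$.

For the second part, keep the list of members consistent with the replies so far. While two distinct members remain, query a string on which their distributions differ. Each such call removes at least one member. After at most $N-1$ calls the oracle is known, and so is a correct output. $\blacksquare$

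Together, the two propositions show that the optimal worst-case expected cost of the original family is exactly $2^{D-2}+\frac12-2^{1-D}$. The original proof therefore overestimates the search time by a factor of about two. Its conclusion that the cost is exponential is unaffected.

## 5 Related work

**Lower bounds for generator oracles.** The model, the theorem and the idea of hiding a prefix behind the last token are due to Botta et al. (2025). Our family is theirs with a coin added. Responses of small probability also underlie the sample complexity lower bounds of Huang et al. (2024). The closest argument we know for language models is that of Rege (2026), who bounds the distinguishability of two generators by the chance that a rollout reaches a prefix where they differ. That bound concerns algorithms restricted to rollouts from the empty prefix, whereas Theorem 1 allows arbitrary prefix queries.

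**Coupling two runs.** Comparing two nearly indistinguishable instances is the classical two-point method of Le Cam (1973). Running them on shared randomness until a rare event is the "identical until bad" technique from cryptography (Shoup, 2004; Bellare and Rogaway, 2006). We claim no novelty for either. Our contribution is a choice of family for which they give the whole theorem at once.

**Search with imperfect detection.** The family (1) is a version of the box search game in which a look in the correct box succeeds with probability $\eta$. With $N$ identical boxes, this game has value $N/\eta-(N-1)/2$ (Ruckle, 1991; see Lidbetter, 2025, Section 3). The searcher in that game must continue until it sees the target, while a generation algorithm may stop once it can infer the answer. Proposition 1 accounts for this possibility directly, and we do not claim that it is tight for $\eta<1$.

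## 6 Conclusion

Adding one coin to the hidden-prefix oracle reduces the lower bound of Botta et al. to the waiting time for the first heads. The resulting proof handles randomized algorithms directly, reaches the stated constant $2^{D-1}$, and applies to every oracle in the family.

## A Discussions

### A.1 Does the proof rely on the algorithm never erring?

No. Suppose $\mathcal A$ is correct with probability at least $1-\delta$ on each member of the family (1), where $\delta<1/2$. Let $T$ be its number of calls to $\mathcal O_z$. In the proof of Theorem 1, the event $T<\tau$ forces one of the two runs to err, so it has probability at most $2\delta$. The event $T\ge t$ is determined before the $t$-th reply and is therefore independent of $C_t$. Hence
$$1-2\delta\ \le\ \mathbb P(\tau\le T)\ \le\ \sum_{t\ge1}\mathbb P(T\ge t,\ C_t=1)\ =\ \eta\,\mathbb E[T].$$
Choosing $\eta=(1-2\delta)/N$ again gives $\mathcal C(\mathcal A,\mathcal O_z)\ge2^{D-1}$ for every $z$.

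### A.2 Is the family still hard if the algorithm sees probabilities?

Yes. For any $\eta>0$, the next-token distribution of $\mathcal O_z$ at $x$ is determined by $x$ and by whether $x=z$. It can therefore be computed from at most one sample of the corresponding oracle with $\eta=1$. By Proposition 1, an algorithm that sees these distributions and solves the family still needs $\frac{N+1}2-\frac1N\ge2^{D-2}$ expected calls on some member. This equals the complexity of the original family.
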